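# The Role of Negative Weights and Overlap in the Minimax Rate of Estimated Conditional Quantile Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score-based estimators of conditional quantile treatment effects often use high order kernels, and hence negative weights. We determine how much accuracy is lost without such weights. Call an estimator monotone if raising a treated outcome, or lowering a control outcome, never lowers it. Suppose that the conditional quantiles are $\gamma$-smooth in $l$ given covariates. The propensity score lies in $[c,1-c]$ and is $s$-smooth in $d$ known covariates, not all among the given ones, whose density is $r$-smooth with $r\ge s$. The outcome law need not be smooth in the remaining covariates. Under standard density conditions, no monotone estimator has a worst-case pointwise error of smaller order than $n^{-1/N}$, where
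$$N=\max\Big\{N_1,\ \frac{N_1+(J-1)d/s}{J},\ \frac dr\Big\},\qquad N_1=2+\frac{l}{\min(\gamma,2)},\qquad J=\lceil 1/c\rceil .$$
Sample quantiles with nonnegative weights attain this rate if $1/c$ is not an integer or $s\le1$. Thus the overlap constant can enter the exponent, although overlap is strict. For $l\ge1$, signed weights are polynomially more accurate unless $\gamma\le2$ and $s\ge d/(2+l/\gamma)$. The bounds also hold for unconditional effects and for average effects with bounded outcomes.

## 1 Introduction

Quantile treatment effects describe how a treatment changes different parts of an outcome distribution. Firpo (2007) estimated them by inverse propensity weighting. Zhou, Guo and Zhu (2020) studied the conditional quantile treatment effect (CQTE) given a strict subset $X_1$ of the covariates, following the work of Abrevaya, Hsu and Lieli (2015) on the conditional average effect (CATE). Their theory uses high order kernels. In their Remark 2.3, they note that the resulting negative weights can be undesirable.

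This concern is common in causal inference (Chattopadhyay and Zubizarreta, 2023). If a treated unit has a negative weight, a better outcome for that unit can make the treatment look worse. We ask how far CQTE estimation can be improved when this is forbidden.

We consider all *monotone* estimators: those that are nondecreasing in each treated outcome and nonincreasing in each control outcome. They may depend on covariates and treatments in any way. The class contains every difference of weighted means or weighted quantiles whose weights are nonnegative and do not use the outcomes. Examples are inverse weighting with any propensity score in $(0,1)$ fitted without the outcomes, matching without bias correction, entropy balancing (Hainmueller, 2012) and stable balancing weights (Zubizarreta, 2015).

In the model of Subsection 2.1, with the notation of the abstract, we find the following.

1. The best rate for monotone estimators is $n^{-1/N}$. The lower bound holds for every $c\in(0,1/2)$. The upper bound matches it up to a constant if $1/c$ is not an integer or $s\le1$.
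2. If $d/s>N_1$ and $r\ge 3s/2$, the exponent is a step function of $c$, with jumps at $1/3,1/4,1/5,\ldots$. This remains so when the covariates are known to be uniform.
3. Signed weights attain the rate given by the same formula with $J$ replaced by $2$, $\min(\gamma,2)$ replaced by $\gamma$, and $d/r$ deleted. This tells us exactly when monotonicity costs nothing in rate.
4. The lower bound also applies to the local linear fit of Zhou et al., when the kernel is nonnegative with compact support and the error is measured over the kernel window. It holds for every positive propensity score estimator that does not use the outcomes.

The closest earlier results concern unrestricted estimators. Robins et al. (2008, 2009) developed higher order influence functions and minimax bounds for average effects, and Zhang, Liu and Zhang (2026) extended such estimators to quantile effects. Kennedy et al. (2024) obtained pointwise rates for the CATE given all covariates. Hou and Li (2026) studied the effect of design smoothness on those rates, and Liu and Neykov (2026) treated global losses. In these works, strict overlap affects only constants. Overlap is known to affect rates when the propensity score approaches zero or one (Khan and Tamer, 2010), which is excluded here. To our knowledge, the monotone minimax rate and its dependence on $\lceil1/c\rceil$ are new.

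Several ingredients are borrowed. That nonnegative kernels cannot exploit more than two derivatives is classical (Rosenblatt, 1956), and the term $N_1$ is an elementary nonlinear version of this fact. Priors made of many small bumps were used for functionals by Birgé and Massart (1995) and Robins et al. (2009). We use them to make two samples *ordered*, where the usual argument makes them indistinguishable. Our multiplicative weights are related to the ideas of Terrell and Scott (1980) and Jacob and Thiery (2015), and one factor is a Poisson estimator as in Beskos et al. (2006). Our signed estimator adapts the second order correction of Robins et al. (2008) and serves as a benchmark.

Section 2 gives the model, the estimators and the results. Section 3 works through an example, and Section 4 concludes. All proofs are in the supplementary material that follows.

## 2 Estimation procedures and minimax properties

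### 2.1 Definitions and assumptions

We observe $n$ independent copies of $(X,D,Y)$, where $X\in[0,1]^k$, $D\in\{0,1\}$ and $Y=DY(1)+(1-D)Y(0)$. Let $X_1$ consist of $l$ coordinates of $X$. Write $F_j(\cdot\mid x_1)$ for the distribution function of $Y(j)$ given $X_1=x_1$, and $q_{j,\tau}(x_1)$ for its $\tau$th quantile. For fixed $\tau\in(0,1)$ and $x_{10}\in(0,1)^l$, the target is
$$\Delta_\tau(x_{10})=q_{1,\tau}(x_{10})-q_{0,\tau}(x_{10}).$$
We allow $l=0$, which gives the unconditional effect.

The arguments of the propensity score form a known $d$-dimensional subvector $Z$ of $X$, possibly $Z=X$. We assume throughout that the number $t$ of coordinates shared by $Z$ and $X_1$ satisfies $t<d$. Otherwise there is no confounding given $X_1$.

The Hölder class $\mathcal H(a,L)$ consists of functions whose derivatives of orders $0,\ldots,\lceil a\rceil-1$ are bounded by $L$, those of the top order being Hölder continuous with exponent $a-\lceil a\rceil+1$ and constant $L$. Fix
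$$0<c<1/2,\qquad r\ge s>0,\qquad \gamma>0,\qquad L\ge4/\tau_*,\quad\text{where }\tau_*=\min(\tau,1-\tau).$$
Let $\mathcal P$ be the set of laws satisfying the following.

- **Assumption 1** (ignorability and overlap). $(Y(0),Y(1))\perp D\mid X$, and $P(D=1\mid X)=p(Z)\in[c,1-c]$.
- **Assumption 2** (design). The density of $X$ takes values in $[1/L,L]$. The density $f$ of $Z$ is in $\mathcal H(r,L)$, and $p\in\mathcal H(s,L)$.
- **Assumption 3** (quantiles). For $j=0,1$, $q_{j,\tau}\in\mathcal H(\gamma,L)$. On the band $|y-q_{j,\tau}(x_1)|\le1/L$, $F_j$ has a density $f_j(y\mid x_1)\in[1/L,L]$ that is $L$-Lipschitz in $(y,x_1)$.

As in the stated assumptions of Zhou et al., the outcome law given all of $X$ need not be smooth.

An estimator is *monotone* if, for all values of $(X_i,D_i)_{i\le n}$, it is nondecreasing in each $Y_i$ with $D_i=1$ and nonincreasing in each $Y_i$ with $D_i=0$. A randomized estimator must have this property for every value of its random seed.

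Put $\bar\gamma=\min(\gamma,2)$ and $J=\lceil1/c\rceil\ge3$, and define
$$N_1=2+\frac l{\bar\gamma},\qquad N_2=\frac{N_1+(J-1)d/s}{J},\qquad N_3=\frac dr,\qquad N=\max(N_1,N_2,N_3).$$

### 2.2 A lower bound for monotone estimators

**Theorem 2.1.** *There is $a>0$ such that, for all large $n$, every monotone estimator $\hat\Delta$ satisfies*
$$\sup_{P\in\mathcal P}P\big(|\hat\Delta-\Delta_\tau(x_{10})|\ge an^{-1/N}\big)\ge\frac14 .$$
*With $\max(N_1,N_2)$ in place of $N$, the bound holds even if $X$ is known to be uniform.*

**Remark 2.1.** The integer $J$ has a simple interpretation. Suppose that $p$ fluctuates slightly above $c$, on a scale finer than the typical spacing between observations. Treated units then overrepresent the places where $p$ is high. To offset this with nonnegative weights, one must find treated units whose close neighbours suggest that $p$ is low. But a cluster of $j$ units that contains a treated unit has a treated fraction of at least $1/j$, which exceeds $c$ whenever $j<J$. Only clusters of at least $J$ units help, and they are rare. With signed weights, pairs suffice.

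A local linear quantile fit need not be monotone, but it obeys a version of the same bound. Let $l\ge1$ and let $h_n>0$ be nonrandom. Let $w_i\ge0$ be functions of $(X_j,D_j)_{j\le n}$ that vanish when $\|X_{1i}-x_{10}\|>h_n$. Let $\hat u$ minimize
$$\sum_i w_iD_i\,\rho_\tau\{Y_i-u(X_{1i})\},\qquad \rho_\tau(y)=y\{\tau-\mathbb I(y<0)\},$$
over affine functions $u$. We take the smallest minimizing intercept for the chosen slope, and set $\hat u=0$ if all $w_iD_i$ vanish.

**Corollary 2.1.** *There is $a>0$ such that, for all large $n$ and all such weights and bandwidths,*
$$\sup_{P\in\mathcal P}P\Big(\sup_{\|x_1-x_{10}\|\le h_n}|\hat u(x_1)-q_{1,\tau}(x_1)|\ge an^{-1/N}\Big)\ge\frac14 .$$

### 2.3 An estimator with nonnegative weights

We describe the estimator of $q_{1,\tau}(x_{10})$, treating $c,s,r,\gamma,L$ as known. For the control arm, replace $D$ by $1-D$. Set
$$\epsilon=n^{-1/N},\qquad h=\epsilon^{1/\bar\gamma},\qquad \delta=\min(\epsilon^{1/s},n^{-1/d}),\qquad m=\lfloor n/(2J+2)\rfloor .$$
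Split the data into a pilot sample and a main sample, each of size $m$, and $J$ blocks of size $2m$. From block $j$, keep a sample $\mathcal N_j$ whose size is an independent Poisson$(m)$ variable. If one of these sizes exceeds $2m$, output zero.

*Step 1: kernels.* Suppose first that $1/c$ is not an integer. Then
$$\alpha=\{(J-1)c/(1-c)\}^{1/2}>1 .$$
Choose a bounded function $H$ supported in $[0,1]^d$, with $\int H=1$, vanishing moments of orders $1,\ldots,\lceil r\rceil$, and $\int|H|\le\alpha$. To see that one exists, start from the uniform density on $[0,b]^d$. Its moments of positive order are $O(b)$. They can be cancelled by adding a polynomial on $[0,1]^d$ with integral zero and coefficients $O(b)$, and we take $b$ small.

Let $\sigma(z)$ be the diagonal matrix with $j$th entry $1$ if $z_j\le1/2$ and $-1$ otherwise. Define
$$H_{z,b}(z')=b^{-d}H\{\sigma(z)(z'-z)/b\},\qquad M_z=\frac{|H_{z,\delta}|}{\int|H|},\qquad G_z=\int M_z(z')H_{z',\delta_0}\,dz',$$
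where $\delta_0^d=(J-1)L\|H\|_\infty/m$. For large $n$, these kernels are supported in the unit cube.

*Step 2: pilot estimates.* Put $\delta_1=m^{-1/(2s+d)}$. Let $\hat f(z)$ be the pilot average of $H_{z,\delta_1}(Z_i)$, clipped to $[1/L,L]$. Let $\hat p(z)$ be the pilot average of $D_iH_{z,\delta_1}(Z_i)/\hat f(z)$, clipped to $[c,1-c]$. Put
$$\check f(z)=\int M_z\hat f,\qquad \hat R(z)=\min\{\check f(z)/\hat f(z),\alpha\}.$$

*Step 3: inverse propensity weights.* Define
$$A_j(z)=\frac1{m\check f(z)}\sum_{i\in\mathcal N_j}\Big\{M_z(Z_i)-\hat R(z)H_{z,\delta}(Z_i)\frac{D_i-\hat p(z)}{(J-1)\hat p(z)}\Big\},\qquad j<J, \tag{1}$$
$$B(z)=e^{J-1}\prod_{i\in\mathcal N_J}\Big\{1-\frac{(J-1)G_z(Z_i)}{m\check f(z)}\Big\},\qquad W(z)=\frac{B(z)}{\hat p(z)}\prod_{j=1}^{J-1}A_j(z). \tag{2}$$
Each $A_j$ carries a fraction $1/(J-1)$ of the bias correction for $1/\hat p$, which is small enough to keep it nonnegative. The factor $B$ removes the first order error from estimating the design density.

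If $1/c$ is an integer and $s\le1$, drop the condition $\int|H|\le\alpha$ and replace $\hat RH_{z,\delta}$ by $M_z$ in (1).

*Step 4: a weighted quantile.* Divide $\mathcal I=x_{10}+[-h,h]^l$ into its $2^l$ orthant cubes $O_e$. Let $\hat v_e$ be the pilot average of $h^{-l}\mathbb I(X_{1i}\in O_e)(X_{1i}-x_{10})$. These vectors lie one in each closed orthant, so no hyperplane strictly separates them all from zero. Hence there are convex coefficients $\omega_e$ with $\sum_e\omega_e\hat v_e=0$, and we take those of least norm. Put $K_h=h^{-l}\sum_e\omega_e\mathbb I_{O_e}$, with $K_h=1$ if $l=0$. Finally, define
$$S(y)=\frac1m\sum_{i\in\text{main}}D_iW(Z_i)K_h(X_{1i})\{\mathbb I(Y_i\le y)-\tau\},$$
$$\hat q_1=\inf\{y\in[-L,L]:S(y)\ge0\},\qquad \inf\emptyset=L,$$
and let $\hat\Delta^+=\hat q_1-\hat q_0$.

**Theorem 2.2.** *Suppose that $1/c$ is not an integer or that $s\le1$. Then the weights are nonnegative and do not use the outcomes, so $\hat\Delta^+$ is monotone. For all large $n$,*
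$$\sup_{P\in\mathcal P}E|\hat\Delta^+-\Delta_\tau(x_{10})|\le Cn^{-1/N}.$$

**Remark 2.2.** Averaging over the Poisson sizes gives a nonrandomized monotone estimator with the same bound. If $1/c$ is an integer and $s>1$, we can apply the theorem with a slightly smaller $c$. This gives the upper bound with $J+1$ in place of $J$. It still matches Theorem 2.1 when $d/s\le N_1$ or $r=s$.

### 2.4 The role of negative weights

To measure the cost of monotonicity, we need a benchmark in the same model. Put
$$N_0=\max\Big\{2+\frac l\gamma,\ \frac{2+l/\gamma+d/s}2\Big\}.$$

**Theorem 2.3.** *For every $c\in(0,1/2)$, there is an estimator $\hat\Delta^\pm$, not required to be monotone, such that for all large $n$,*
$$\sup_{P\in\mathcal P}E|\hat\Delta^\pm-\Delta_\tau(x_{10})|\le Cn^{-1/N_0}.$$

**Corollary 2.2.** *Let $l\ge1$ and $c\in(0,1/2)$. A monotone estimator can attain the unrestricted minimax rate over $\mathcal P$ if and only if*
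$$\gamma\le2\quad\text{and}\quad s\ge\frac d{2+l/\gamma}.$$
*For $l=0$, the condition is $s\ge d/2$. When the condition fails, every monotone estimator loses a positive power of $n$.*

**Remark 2.3.** For $\gamma\ge2$, monotone estimators can reach the rate $n^{-2/(4+l)}$ exactly when $s\ge2d/(4+l)$. Zhou et al. assume $s\ge k+l$ for their nonparametric estimator, for which they also derive a limit distribution. At that smoothness $N=N_1$, so the propensity score causes no loss in rate. However, any use of more than two derivatives of the quantiles requires giving up monotonicity.

**Remark 2.4.** Zhou et al. found that asymptotic variances depend on whether $X_1$ is among the arguments of the propensity score. The exponent $N$ does not: it is the same for every $t<d$.

### 2.5 An extension to average effects

**Corollary 2.3.** *Replace Assumption 3 by the conditions $Y(j)\in[0,1]$ and $E\{Y(j)\mid X_1=\cdot\,\}\in\mathcal H(\gamma,L)$ for $j=0,1$. Then Theorems 2.1–2.3 and Corollary 2.2 hold for $E\{Y(1)-Y(0)\mid X_1=x_{10}\}$. In the estimators, $\mathbb I(Y\le y)-\tau$ is replaced by $y-Y$.*

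For example, take the ordinary average treatment effect with $s<d/2$, $r\ge3s/2$ and $1/c$ not an integer. The monotone minimax rate is
$$n^{-Js/\{2s+(J-1)d\}},$$
whereas signed weights attain $n^{-2s/(2s+d)}$.

## 3 A worked example

Take one given covariate, $\gamma=2$, and a Lipschitz propensity score with five arguments. Thus $l=1$, $s=1$ and $d=5$. The table lists the exponent $a$ in the rate $n^{-a}$, computed from the theorems.

| Overlap constant | Monotone, $r\ge3/2$ | Monotone, $r=1$ | Signed weights |
|---|---|---|---|
| $1/3\le c<1/2$ | $6/25$ | $1/5$ | $4/15$ |
| $1/4\le c<1/3$ | $8/35$ | $1/5$ | $4/15$ |
| $1/5\le c<1/4$ | $2/9$ | $1/5$ | $4/15$ |
| $1/10\le c<1/9$ | $4/19$ | $1/5$ | $4/15$ |

A smoother design helps monotone estimators, but the benefit vanishes as $c\to0$. Signed weights do better in every row.

## 4 Conclusion

We have found the minimax rate of monotone estimators for conditional quantile and average treatment effects, apart from some cases in which $1/c$ is an integer and $s>1$. Monotonicity has three costs. It caps the usable smoothness of the target at two. It forces the correction of confounding at fine scales to use clusters of $\lceil1/c\rceil$ units. It also introduces the design term $n^{-r/d}$.

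The results concern worst-case rates with known smoothness, and the constants may be large. We have not studied finite sample performance or limit distributions. The monotone rate when the outcome law is also smooth in all covariates remains open.

## Supplementary material

### S.1 Notation

Constants $C$, and those in $O(\cdot)$, depend only on the fixed model parameters. We take $n$ large, and $h^l=1$ when $l=0$. The density of $X_1$ is $f_{X_1}$.

We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products. A maximal coupling of $P$ and $Q$ disagrees with probability at most $\mathrm{Hel}(P,Q)$.

We use the following facts about a Poisson process $\mathcal N$ with finite intensity measure $\mu$ (Last and Penrose, 2017). Its restrictions to disjoint sets are independent. For bounded $\phi$,
$$E\sum_{\mathcal N}\phi=\int\phi\,d\mu,\qquad \mathrm{Var}\sum_{\mathcal N}\phi=\int\phi^2d\mu,\qquad E\prod_{\mathcal N}(1+\phi)=\exp\int\phi\,d\mu. \tag{S.1}$$
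The Mecke formula states that $E\sum_{x\in\mathcal N}\phi(x,\mathcal N)=\int E\phi(x,\mathcal N\cup\{x\})\,d\mu(x)$ for $\phi\ge0$.

### S.2 Proofs

#### S.2.1 Proof of Theorem 2.1

*Step 1: outcome distributions.* For $|\theta|\le4$, define
$$Q_\theta(y)=y-\frac\theta8\min(y,1-y,\tau_*/2),\qquad 0\le y\le1.$$
This is a distribution function with density in $[1/2,3/2]$. It is affine and stochastically increasing in $\theta$. Its $\tau$th quantile is $\tau+a_0\theta$, where $a_0=\tau_*/16$, and its density equals one within $1/L$ of that quantile.

In all constructions, $Y(0)\sim Q_0$ and $Y(1)\sim Q_{\theta(X)}$ given $X$, independently of $D$. Since $Q_\theta$ is affine in $\theta$, the law of $Y(1)$ given $X_1$ belongs to the same family, and
$$q_{0,\tau}=\tau,\qquad q_{1,\tau}(x_1)=\tau+a_0E\{\theta(X)\mid X_1=x_1\}.$$
For $0<\zeta\le1/2$, put
$$g(x_1)=\zeta-a_1\|x_1-x_{10}\|^{\bar\gamma},\qquad I=\{g>0\}.$$
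Fix $a_1>0$ small enough that $g\in\mathcal H(\gamma,1)$ for all such $\zeta$. The set $I$ has volume $|I|\le C\zeta^{l/\bar\gamma}$. Assumption 3 holds whenever $E(\theta\mid X_1)$ equals $0$ or $g$.

*Step 2: reduction to a coupling.* An *ordered pair with gap $\zeta$* consists of random laws $P_0,P_1\in\mathcal P$ and samples $\mathcal S_0,\mathcal S_1$ on one probability space, such that:

- $E(\theta\mid X_1)=0$ under $P_0$, and $E(\theta\mid X_1)=g$ under $P_1$;
- given $P_j$, the sample $\mathcal S_j$ consists of $n$ independent observations from $P_j$;
- with probability at least $1/2$, the samples have the same covariates, treatments and control outcomes, and each treated outcome in $\mathcal S_1$ is at most its counterpart in $\mathcal S_0$.

On the last event, a monotone estimator has $\hat\Delta(\mathcal S_1)\le\hat\Delta(\mathcal S_0)$. The targets are $a_0\zeta$ and $0$, respectively, so one of the two errors is at least $a_0\zeta/2$. Hence some $P\in\mathcal P$ gives such an error with probability at least $1/4$. It therefore suffices to construct an ordered pair with $\zeta\asymp n^{-1/N}$.

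For the term $N_1$, take $X$ uniform, $p=1/2$, $\theta_0=0$ and $\theta_1=g$. Consider the auxiliary law with $\theta=\max(g,0)$, which need not lie in $\mathcal P$. Its treated outcomes dominate those of $P_1$ given $X$. The squared Hellinger distance between its $n$-fold product and $P_0^n$ is at most $Cn\zeta^2|I|\le Cn\zeta^{N_1}$. Combining the ordered coupling with a maximal coupling gives an ordered pair when $\zeta$ is a small multiple of $n^{-1/N_1}$.

We treat $N_2$ and $N_3$ together, as cases A and B. Let $a_2\in(0,1]$ be a small constant.

- **Case A.** Set $\kappa=1$, $1/\delta=\lceil n^{1/(sN_2)}\rceil$ and $\beta=a_2\delta^s$. We may assume $N_2>N_1$. Then $d/s>N_2$, so $n\delta^d\to0$.
- **Case B.** Set $\kappa=0$, $1/\delta=\lceil(2^{t+5}n)^{1/d}\rceil$ and $\beta=a_2\delta^r$.

In both cases $\mu:=2^{t+2}n\delta^d\le1/8$. Define
$$\eta=\frac{1-(J-1)c}{2(1-c)}\ \text{ in case A},\qquad \eta=\frac34\ \text{ in case B}.$$
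Since $(J-1)c<1$ and $c<1/2$, we have $\eta_*:=\eta-(1-\kappa)c>0$. We shall obtain a gap proportional to $\beta$.

*Step 3: the two priors.* Write $z=(u,v)$, where $u$ contains the $t$ coordinates shared with $x_1$. Choose a smooth $\chi:\mathbb R^t\to[0,1]$, supported in $(-1/2,3/2)^t$ and equal to one on $[0,1]^t$. Choose smooth functions $\psi_e:\mathbb R^{d-t}\to[0,1]$, $e\in\{0,1\}^t$, with disjoint supports in $(0,1)^{d-t}$, such that $\psi_e=1$ on a cube $T_e$. Let all $T_e$ have the same volume $v_0>0$.

For $\nu=(i,j)\in\{0,\ldots,1/\delta-1\}^t\times\{0,\ldots,1/\delta-1\}^{d-t}$, put
$$\varphi_\nu(u,v)=\chi(u/\delta-i)\,\psi_{i\bmod2}(v/\delta-j),\qquad C_\nu=\delta(i+[0,1)^t)\times\delta(j+T_{i\bmod2}).$$
Call the support of $\varphi_\nu$ a *cell*, and $C_\nu$ its *core*. The cells are disjoint and have volume at most $2^t\delta^d$, and $\varphi_\nu=1$ on $C_\nu$. The $\delta^{-(d-t)}$ cells with a common index $i$ form a *row*.

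For arrays $\lambda,\xi$ with entries in $[0,1]$, let
$$\Lambda_\lambda=\sum_\nu\lambda_\nu\varphi_\nu,\qquad \Gamma_\xi=\sum_\nu\xi_\nu\mathbb I_{C_\nu}.$$
Let $R_\lambda$ be the law of $(X,D)$ with density proportional to
$$c\{1+\beta\Lambda_\lambda(z)\}\ \text{ for }D=1,\qquad 1-c-\kappa c\beta\Lambda_\lambda(z)\ \text{ for }D=0. \tag{S.2}$$
Put $b=(1-\kappa)c\beta$. The density of $X$ is proportional to $1+b\Lambda_\lambda$, so it is uniform in case A. The propensity score is
$$p=\frac{c(1+\beta\Lambda_\lambda)}{1+b\Lambda_\lambda}\in[c,c(1+\beta)].$$
The Hölder norm of $\beta\Lambda_\lambda$ of any fixed order $a$ is $O(\beta\delta^{-a})$. Thus Assumptions 1 and 2 hold when $a_2$ is small.

Let $m_{\lambda,\xi}(x_1)=E_{R_\lambda}\{\Gamma_\xi(Z)\mid X_1=x_1\}$. Define the random laws as follows.

- Under $P_0$, the $\lambda_\nu$ are independent and uniform on $[0,1]$, $(X,D)\sim R_\lambda$, and
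$$\theta_0(x)=\mathbb I_I(x_1)\{\Gamma_\lambda(z)-m_{\lambda,\lambda}(x_1)\}.$$
- Under $P_1$, the $\lambda'_\nu$ are uniform and the $\xi_\nu$ have density $\pi_*(y)\propto e^{\eta\beta y}$ on $[0,1]$, all independently. Here $(X,D)\sim R_{\lambda'}$ and
$$\theta_1(x)=\mathbb I_I(x_1)\{\Gamma_\xi(z)-m_{\lambda',\xi}(x_1)\}+g(x_1).$$

We take $\zeta=v_0\eta_*\beta/24$. Then $|\theta_j|\le2$, and the conditional means given $X_1$ are exactly $0$ and $g$. Both laws always lie in $\mathcal P$.

*Step 4: the coupling.* Draw $\lambda'$. Then draw a Poisson process $\mathcal N$ of points $(X_i,D_i)$ with intensity $2n$ times (S.2). Its restrictions to different cells are independent, also unconditionally. The number $n_\nu$ of points with $Z_i$ in cell $\nu$ is stochastically at most Poisson$(\mu)$.

Given $\mathcal N$, the $\lambda'_\nu$ are independent, with densities $\pi_\nu\propto e^{\ell_\nu}$ on $[0,1]$, where
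$$\ell_\nu(y)=\sum_{D_i=1}\log\{1+\beta y\varphi_\nu(Z_i)\}+\sum_{D_i=0}\log\Big\{1-\frac{\kappa c\beta y\varphi_\nu(Z_i)}{1-c}\Big\}-2nby\int_{[0,1]^d}\varphi_\nu .$$
For large $n$, $|\ell_\nu'|\le\beta(1+n_\nu)$.

A density on $[0,1]$ whose logarithm is $a$-Lipschitz lies between $e^{-a}$ and $e^a$. Its distribution and quantile functions are therefore within $a$ of the identity, and its Hellinger distance from the uniform law is at most $Ca$. Writing $\pi^{-1}$ for the quantile function of $\pi$, we obtain
$$\|\pi_\nu^{-1}-\pi_*^{-1}\|_\infty\le\beta(2+n_\nu),\qquad \mathrm{Hel}(\pi_\nu,\pi_*)\le C\beta(2+n_\nu). \tag{S.3}$$

Call a cell *exposed* if its core contains a treated point with $X_1\in I$. In case A, call it *crowded* if it is exposed and $n_\nu\ge J$. In case B, no cell is crowded.

Consider an exposed cell that is not crowded. In case A, it has a treated point with $\varphi_\nu=1$ and at most $J-2$ controls. Hence
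$$\ell_\nu'\ge\beta\Big\{\frac1{1+\beta}-\frac{(J-2)c}{1-c-c\beta}\Big\}=\beta\{2\eta+o(1)\}.$$
In case B, $\ell'_\nu\ge\beta\{1/(1+\beta)-\mu\}$. In both cases $\ell_\nu'\ge\eta\beta$ for large $n$. Thus $\pi_\nu/\pi_*$ is nondecreasing, and
$$\pi_\nu^{-1}\ge\pi_*^{-1}\quad\text{in every exposed cell that is not crowded.} \tag{S.4}$$

Given $\mathcal N$, and independently of $\lambda'$, generate $(\lambda,\xi)$ as follows. In each cell that is not crowded, use an independent uniform variable $U_\nu$ and set $\lambda_\nu=\pi_\nu^{-1}(U_\nu)$ and $\xi_\nu=\pi_*^{-1}(U_\nu)$. For the crowded cells jointly, use an independent maximal coupling of $\bigotimes\pi_\nu$ and $\bigotimes\pi_*$. Then $(\lambda,\mathcal N)$ has the same law as $(\lambda',\mathcal N)$, and $\xi$ is independent of $(\lambda',\mathcal N)$.

Let $\mathcal A$ be the event that $\lambda_\nu=\xi_\nu$ in all crowded cells. It is certain in case B. In case A, the covariates form a homogeneous process of intensity $2n$. With $T\sim\mathrm{Poisson}(\mu)$, the Mecke formula applied to the points with $X_1\in I$ gives
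$$E\sum_{\nu\text{ crowded}}n_\nu^2\le2n|I|\,E\{(1+T)^2\mathbb I(T\ge J-1)\}\le Cn|I|\mu^{J-1}.$$
By (S.3), Jensen's inequality and the definition of $N_2$,
$$P(\mathcal A^c)^2\le C\beta^{N_1}n(n\delta^d)^{J-1}\le Ca_2^2 .$$
Choose $a_2$ so that $P(\mathcal A)\ge3/4$. On $\mathcal A$, (S.4) shows that
$$\xi_\nu\le\lambda_\nu\quad\text{in every exposed cell.} \tag{S.5}$$

*Step 5: the centring terms.* Although (S.5) holds in exposed cells, $\xi$ is larger than $\lambda$ on average. Put $B_\nu=(\xi_\nu-\lambda_\nu)/\beta$ in cells that are not crowded, and $B_\nu=0$ otherwise. Each $B_\nu$ depends only on $U_\nu$ and the points in cell $\nu$, so these variables are independent. By (S.3), $|B_\nu|\le2+n_\nu$.

If the quantile coupling were used in every cell, the mean of $B_\nu$ would be $(E\xi_\nu-1/2)/\beta=\eta/12+o(1)$. In case A, crowding changes this mean by at most $E\{(2+n_\nu)\mathbb I(n_\nu\ge J)\}=o(1)$. Hence $EB_\nu=\eta/12+o(1)$, uniformly in $\nu$.

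Let a bar denote an average over a row. There are $\delta^{-t}$ rows, each with at least $1/\delta$ cells. Rosenthal's inequality of order $2t+2$ and a union bound show that, in probability and uniformly over rows,
$$\bar B\to\frac\eta{12},\qquad \bar\lambda,\ \bar\lambda',\ \bar\xi\to\frac12,\qquad \overline{\lambda^2}\to\frac13,\qquad \overline{\xi\lambda'}\to\frac14. \tag{S.6}$$
Using the row whose cores lie over $u$, we have
$$m_{\lambda',\xi}(x_1)=\frac{v_0(\bar\xi+b\,\overline{\xi\lambda'})}{1+b\int\Lambda_{\lambda'}(u,v)\,dv},\qquad m_{\lambda,\lambda}(x_1)=\frac{v_0(\bar\lambda+b\,\overline{\lambda^2})}{1+b\int\Lambda_\lambda(u,v)\,dv}.$$
The two integrals are the same bounded linear combination of at most $2^t$ row averages, of $\lambda'$ and $\lambda$ respectively. By (S.6), they differ by $o_p(1)$, uniformly in $u$. On $\mathcal A$ we have $\bar\xi-\bar\lambda=\beta\bar B$. Therefore, on $\mathcal A$ and uniformly in $u\in[0,1)^t$,
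$$m_{\lambda',\xi}-m_{\lambda,\lambda}=v_0\frac{\eta\beta-b}{12}+o_p(\beta)=2\zeta+o_p(\beta). \tag{S.7}$$

*Step 6: the samples.* With probability at least $3/4-o(1)$, (S.5) holds and the difference in (S.7) is at least $\zeta$ throughout. On this event, consider a treated point of $\mathcal N$. If $X_1\notin I$, then $\theta_1=g\le0=\theta_0$. If $X_1\in I$, then $\Gamma_\xi(Z)\le\Gamma_\lambda(Z)$ by (S.5), so $\theta_1-\theta_0\le-\zeta+g\le0$. Thus $\theta_1\le\theta_0$ at every treated point.

Order the points of $\mathcal N$ at random and use the first $n$ in both samples. If there are fewer than $n$, which has probability $o(1)$, complete the samples with independent draws from $R_\lambda$ and $R_{\lambda'}$. Generate the outcomes in both samples by quantile transforms of common independent uniform variables. Each $\mathcal S_j$ then has the required conditional law, and the outcomes are ordered with probability at least $1/2$.

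The gap is of order $n^{-1/N_2}$ in case A and $n^{-1/N_3}$ in case B. Only case B uses a nonuniform design. $\square$

#### S.2.2 Proof of Corollary 2.1

Take an ordered pair with $\zeta\asymp n^{-1/N}$, and define $h_*$ by $a_1h_*^{\bar\gamma}=\zeta/2$.

Suppose that $h_n\ge h_*$. Under $P_1$, $q_{1,\tau}(x_{10})$ exceeds by $a_0\zeta/2$ the average of $q_{1,\tau}$ at two opposite points at distance $h_*$. Every affine function has error at least $a_0\zeta/4$ at one of these three points.

Suppose that $h_n<h_*$. Then the quantile function under $P_1$ exceeds that under $P_0$ by at least $a_0\zeta/2$ on the window. Assume that the samples are ordered and that both fits have errors below $a_0\zeta/4$ on the window. Then $\hat u_1>\hat u_0$ there, so the weights do not all vanish. The residuals satisfy $R_i^{(1)}<R_i^{(0)}$ whenever $w_iD_i>0$. Optimality of the intercepts and the rule for ties give
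$$\tau\sum w_iD_i\le\sum w_iD_i\mathbb I(R_i^{(0)}\le0)\le\sum w_iD_i\mathbb I(R_i^{(1)}<0)<\tau\sum w_iD_i,$$
a contradiction. Hence, with probability at least $1/2$, one of the two errors is at least $a_0\zeta/4$. $\square$

#### S.2.3 A lemma on weighted sums

A Poisson$(m)$ variable exceeds $2m$ with probability at most $e^{-m/3}$, and our estimators are bounded. We may therefore analyse the $\mathcal N_j$ as untruncated Poisson samples. Let $\mathcal F$ denote the information in the pilot sample and in any samples used earlier.

**Lemma S.1.** *Let $W$ be a random function, with $(W,\mathcal F)$ independent of the main sample of size $m$. Suppose that, given $\mathcal F$, $W(z)$ and $W(z')$ are independent whenever $\|z-z'\|>Cm^{-1/d}$. Suppose also that, for all $z$,*
$$E\{W(z)^2\mid\mathcal F\}\le V_m,\qquad E\big[E\{W(z)\mid\mathcal F\}-1/p(z)\big]^2\le b_m^2 .$$
*Let $\phi(x_1,y)$ be $\mathcal F$-measurable with $|\phi|\le Ch^{-l}\mathbb I(x_1\in\mathcal I)$. Then, with $(X_1,Y(1))$ an independent draw,*
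$$E\Big[\frac1m\sum_{i\in\mathrm{main}}D_iW(Z_i)\phi(X_{1i},Y_i)-E\{\phi(X_1,Y(1))\mid\mathcal F\}\Big]^2\le C\Big(b_m^2+\frac{V_m}{mh^l}\Big).$$

*Proof.* The variance of the average given $(W,\mathcal F)$ has expectation at most $CV_m/(mh^l)$. By Assumption 1, its conditional mean is $\int W\Phi$, where
$$\Phi(z)=f(z)p(z)E\{\phi(X_1,Y(1))\mid Z=z,\mathcal F\}.$$
The target is $\int\Phi/p$. We have $|\Phi|\le\bar\Phi$, where $\bar\Phi(z)=Ch^{-l}f(z)P(X_1\in\mathcal I\mid Z=z)$. This function is nonrandom, with $\int\bar\Phi\le C$ and $\sup\bar\Phi\le Ch^{-l}$. Hence
$$\mathrm{Var}\Big(\int W\Phi\,\Big|\,\mathcal F\Big)\le V_m\iint_{\|z-z'\|\le Cm^{-1/d}}\bar\Phi(z)\bar\Phi(z')\,dz\,dz'\le\frac{CV_m}{mh^l}.$$
The remaining bias is at most $\int|E(W\mid\mathcal F)-1/p|\,\bar\Phi$. Its second moment is at most $Cb_m^2$, by the Cauchy–Schwarz inequality. $\square$

#### S.2.4 Proof of Theorem 2.2

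*Nonnegativity.* Suppose that $1/c$ is not an integer. We have $|D_i-\hat p|/\hat p\le(1-c)/c$. The second term in braces in (1) is therefore at most
$$\alpha|H_{z,\delta}|\frac{1-c}{(J-1)c}=\frac{|H_{z,\delta}|}\alpha\le M_z$$
in absolute value. In the integer case it is also at most $M_z$, because $(J-1)c=1-c$. Thus $A_j\ge0$. By the choice of $\delta_0$, every factor in the product defining $B$ lies in $[0,2]$. Hence $W\ge0$. Raising a treated outcome can only lower $S$, and so cannot lower $\hat q_1$.

*Moments of the weights.* Put $\tilde f(z)=\int M_zf$ and
$$\mathcal E(z)=|\hat p-p|+|\hat f-f|+|\check f-\tilde f|.$$
Taylor's formula gives, uniformly in $z$ and $b\le1/2$,
$$\int H_{z,b}f=f(z)+O(b^r),\qquad \int H_{z,b}\,pf=p(z)f(z)+O(b^s). \tag{S.8}$$
The pilot kernel averages have fourth central moments $O\{(m\delta_1^d)^{-2}\}$. Together with (S.8), and Jensen's inequality for $\check f$, this gives
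$$\sup_zE\,\mathcal E(z)^4\le Cm^{-4s/(2s+d)}. \tag{S.9}$$

Write $x=\tilde f/\check f-1$ and $y=(p-\hat p)/\hat p$. Both are bounded and are $O(\mathcal E)$. In the noninteger case, $\tilde f/f\to1$ uniformly, so $\tilde f/f\le\alpha$ for large $n$. It follows that $\hat Rf/\check f=1+O(\mathcal E)$. By (S.1) and (S.8),
$$E(A_j\mid\mathcal F)=1+x-\frac y{J-1}+O(\mathcal E^2+\delta^s).$$
In the integer case with $s\le1$, $p$ varies by $O(\delta^s)$ on the support of $M_z$. The conditional mean is then $(1+x)\{1-y/(J-1)\}+O(\delta^s)$, which gives the same expansion.

Next, $\int G_zf=\tilde f+O(m^{-r/d})$ by (S.8). The product formula in (S.1) yields
$$E(B\mid\mathcal F)=\exp\Big\{(J-1)\Big(1-\frac{\int G_zf}{\check f}\Big)\Big\}=1-(J-1)x+O(\mathcal E^2+m^{-r/d}).$$
The $J$ factors $A_1,\ldots,A_{J-1},B$ are independent given $\mathcal F$. The terms in $x$ cancel in their product, and $(1-y)/\hat p=1/p+O(y^2)$. Therefore
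$$E(W\mid\mathcal F)=\frac1p+O(\mathcal E^2+\delta^s+m^{-r/d}). \tag{S.10}$$

Since $m\delta^d\le1$, (S.1) also gives $E(A_j^2\mid\mathcal F)\le C/(m\delta^d)$. With $\phi=(J-1)G_z/(m\check f)$, we have $|\phi|\le1$ and
$$E(B^2\mid\mathcal F)\le\exp\Big\{2(J-1)+3m\int|\phi|f\Big\}\le C.$$
Given $\mathcal F$, $W(z)$ depends only on Poisson points within distance $Cm^{-1/d}$ of $z$. By (S.9) and (S.10), Lemma S.1 applies with
$$V_m=C(m\delta^d)^{-(J-1)},\qquad b_m=C\{\delta^s+m^{-r/d}+m^{-2s/(2s+d)}\}.$$

Considering separately $d/s\le N_1$ and $d/s>N_1$, we find
$$\max(N_1,N_2)\ge\frac{N_1+d/s}2\ge1+\frac d{2s}. \tag{S.11}$$
Thus $b_m\le C\epsilon$. Moreover,
$$\frac{V_m}{mh^l}\le C\max\big\{n^{-1}\epsilon^{-l/\bar\gamma},\ n^{-J}\epsilon^{-l/\bar\gamma-(J-1)d/s}\big\}\le C\epsilon^2 .$$
Consequently, for every $y$,
$$E\{S(y)-\bar S(y)\}^2\le C\epsilon^2,\qquad \bar S(y)=\int K_h(x_1)f_{X_1}(x_1)\{F_1(y\mid x_1)-\tau\}\,dx_1. \tag{S.12}$$

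*Smoothing bias.* Let $q_*=q_{1,\tau}(x_{10})$. If $l=0$, then $\bar S(q_*)=0$. If $\gamma\le1$, then $|\bar S(q_*)|\le Ch^\gamma$. If $\gamma>1$, Assumption 3 gives, on $\mathcal I$,
$$F_1(q_*\mid x_1)-\tau=-f_1(q_*\mid x_{10})\nabla q_{1,\tau}(x_{10})^\top(x_1-x_{10})+O(h^{\bar\gamma}).$$
By construction,
$$\int K_hf_{X_1}\,(x_1-x_{10})\,dx_1=\sum_e\omega_e(E\hat v_e-\hat v_e),$$
and this vector has second moment at most $Ch^2/(mh^l)$. In every case, $E\bar S(q_*)^2\le C\epsilon^2$.

*Inversion.* On $|y-q_*|\le1/(2L)$, the function $\bar S$ has slope at least $L^{-2}$. Since $S$ is nondecreasing, (S.12) and Markov's inequality give
$$P(|\hat q_1-q_*|>a)\le P\{S(q_*+a)<0\}+P\{S(q_*-a)\ge0\}\le\frac{C\epsilon^2}{a^2}$$
for $0<a\le1/(2L)$. As $|\hat q_1-q_*|\le2L$, integration gives $E|\hat q_1-q_*|\le C\epsilon$. The control arm is identical. $\square$

#### S.2.5 Proof of Theorem 2.3

Now put $\epsilon=n^{-1/N_0}$, $h=\epsilon^{1/\gamma}$ and $\delta=\min(\epsilon^{1/s},n^{-1/d})$. The condition $\int|H|\le\alpha$ is not needed. From a batch of $4m$ observations, form a pilot sample, one Poisson sample and a main sample. Use the signed weight
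$$W^\pm(z)=\frac1{\hat p(z)}-\frac1{m\hat f(z)\hat p(z)^2}\sum_{i\in\mathcal N_1}H_{z,\delta}(Z_i)\{D_i-\hat p(z)\}.$$
By (S.1) and (S.8), its conditional mean is $1/p+O(\mathcal E^2+\delta^s)$ and its conditional second moment is at most $C/(m\delta^d)$. By (S.9) and the definition of $N_0$, the root mean squared error in Lemma S.1 is at most $C(n/m)\epsilon$.

We solve the quantile equation by iteration. Let $\|\cdot\|_{\mathcal I}$ be the $L_2$ norm for the uniform probability on $\mathcal I$. Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $\gamma$. With $q=q_{1,\tau}$, we have $\sup_{\mathcal I}|\Pi q-q|\le Ch^\gamma$. For $u:\mathcal I\to[-L,L]$, define
$$\Phi_u(x_1)=f_{X_1}(x_1)\{F_1(u(x_1)\mid x_1)-\tau\}.$$
Assumptions 2 and 3 imply that $\Phi_u=w_u(u-q)$ for a function $w_u$ with values in $[1/(2L^4),L^2]$.

Each coefficient of $\Pi\Phi_u$ in an orthonormal polynomial basis has the form treated in Lemma S.1. A fresh batch thus gives a polynomial $\hat\Phi_u$ with $E\|\hat\Phi_u-\Pi\Phi_u\|_{\mathcal I}\le C(n/m)\epsilon$. Put $\tilde u=\Pi u-L^{-2}\hat\Phi_u$, and let the next iterate $u^+$ be $\tilde u$ clipped to $[-L,L]$. With $\varrho=1-1/(2L^6)$,
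$$\|\tilde u-\Pi q\|_{\mathcal I}\le\varrho\|u-q\|_{\mathcal I}+\|\hat\Phi_u-\Pi\Phi_u\|_{\mathcal I},\qquad \|u^+-q\|_{\mathcal I}\le\|\tilde u-\Pi q\|_{\mathcal I}+Ch^\gamma .$$

Start from $u=0$ and take $T=\lceil\log n/\log(1/\varrho)\rceil$ steps. In the $i$th step from the end, $i=1,\ldots,T$, use $m=\lfloor n/(8i^2)\rfloor$. The batches use fewer than $n$ observations in total. The last polynomial satisfies
$$E\|\tilde u-\Pi q\|_{\mathcal I}\le C\varrho^T+C\epsilon\sum_{i\ge1}\varrho^{i-1}i^2\le C\epsilon .$$
For polynomials of fixed degree, the value at $x_{10}$ is bounded by a constant times $\|\cdot\|_{\mathcal I}$. Hence $E|u^+(x_{10})-q(x_{10})|\le C\epsilon$. Apply this to both arms and subtract. $\square$

#### S.2.6 Proofs of Corollaries 2.2 and 2.3

Suppose that the condition of Corollary 2.2 holds. Then $N=2+l/\gamma$ for every value of $J$, and Theorem 2.2 with Remark 2.2 gives this rate. It is also the classical lower bound for all estimators. Indeed, take $X$ uniform and $p=1/2$, and compare $\theta=0$ with a smooth bump of width $h=n^{-1/(2\gamma+l)}$ and height $ah^\gamma$. The two $n$-fold products have squared Hellinger distance at most $Ca^2$, so the two-point bound applies for small $a$ (Tsybakov, 2009, Chapter 2).

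Suppose that the condition fails. If $l\ge1$ and $\gamma>2$, then $N_1>2+l/\gamma$, and (S.11) gives $N>N_0$. Otherwise $d/s>N_1=2+l/\gamma$, and $J\ge3$ gives $N_2>N_0$. Theorems 2.1 and 2.3 then show a loss of at least the factor $n^{1/N_0-1/N}$, up to a constant. This proves Corollary 2.2.

For Corollary 2.3, the mean of $Q_\theta$ is $1/2+a_0'\theta$ for a constant $a_0'>0$. The same ordered pairs therefore give the lower bounds. For the upper bounds, let $q(x_1)=E\{Y(1)\mid X_1=x_1\}$. Lemma S.1 applies because $y-Y$ is bounded on the range used. We now have
$$\bar S(y)=\int K_hf_{X_1}(y-q),\qquad \Phi_u=f_{X_1}(u-q).$$
These satisfy the bias, slope and contraction bounds used in S.2.4 and S.2.5. $\square$
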